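# Sampling Times as an Additional Input: High-Resolution Limits of Self-triggered Stabilization with Zooming Quantizers

Claude

*Autonomous unpublished manuscript*

**Abstract**—We ask how rarely an unstable continuous-time linear plant can be sampled when its input is held between samples and each state coordinate is encoded by an origin-centered, non-saturating zooming quantizer with $N$ levels. The plant is known, controllable, and free of disturbances, and the controller may have memory. Consider a single-input plant with real eigenvalues $a_1\ge\dots\ge a_n$, the positive ones being simple. We prove that the longest average inter-sampling time compatible with exponential convergence is asymptotic to $(\log N)/\kappa$ as $N\to\infty$. For time-triggered sampling, $\kappa$ is the sum of all positive eigenvalues. For self-triggered sampling, $\kappa=a_1+a_2^++a_4^++\cdots$, where the even indices are smaller than $n$. For generic plants with $m$ inputs and possibly complex eigenvalues, the two constants are $H/m$ and $H/(m+1)$ up to an additive error of at most the spectral abscissa, where $H$ is the sum of the unstable eigenvalues. In this sense, a sampling time computed from quantized data is worth one more actuator.

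**Index Terms**—Data-rate limitations, networked control systems, quantized control, self-triggered control.

## I. Introduction

This note concerns what self-triggered sampling can achieve with quantized measurements that no schedule fixed in advance can achieve. At first sight the answer should be nothing. A self-triggering mechanism computes the next sampling time from data that it has already received, so that time tells it nothing new about the plant. We show that self-triggering can nevertheless save up to half of the samples of a single-input plant, and we determine the saving exactly for a large class of plants in the limit of fine quantization.

Zooming quantizers were developed in [2], [3] and remain a basic tool for stabilization over finite data-rate channels; see [6] for a recent contribution. When the encoder is unrestricted, the smallest data rate is the sum $H$ of the unstable eigenvalues, and periodic sampling suffices to approach it [4], [5]. This theorem does not give the limit for a prescribed simple encoder.

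Event-triggered control [7] and self-triggered control [8], [9] are intended to reduce the number of transmissions. For a fixed gain and exact measurements, self-triggering mechanisms with nearly maximal average inter-sampling time were computed in [10]. In event-triggered control, the triggering instants carry information from the sensor to the controller, and its value has been quantified in [11]–[13]. That source of information is absent in self-triggered control.

The closest work is that of Wakaiki [1]. There, spatially distributed sensors quantize their measurements independently in a common hypercube centered at the origin, and a self-triggering mechanism computes the sampling times from the quantized data. A sufficient condition for exponential convergence was obtained, and it was observed numerically that finer quantization leads to fewer transmissions. The approach was extended to output feedback in [14] and to contracting systems in [15]. These studies do not determine the best trade-off between the number of quantization levels and the number of samples, or whether self-triggering improves it.

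We keep the encoder and the zero-order hold of [1] and optimize over all causal rules for the input, the zoom, and the sampling time. Let $a_1\ge\dots\ge a_n$ be the real parts of the eigenvalues of a controllable unstable plant. Write the longest average inter-sampling time with $N$ levels, for $N\to\infty$, as $(\log N)/\kappa_{\rm st}$ in the self-triggered case and as $(\log N)/\kappa_{\rm tt}$ in the time-triggered case. Our contributions are as follows.

- For single-input plants with real eigenvalues, the positive ones being simple,
$$\kappa_{\rm tt}=\sum_{j=1}^n a_j^+,\qquad \kappa_{\rm st}=a_1+\sum_{i\ge1,\ 2i<n}a_{2i}^+ .$$
Thus the third, fifth, seventh, … unstable modes cost nothing under self-triggered sampling.
- For generic plants with $m$ inputs (Assumption 2), with real or complex eigenvalues,
$$\frac Hm\le\kappa_{\rm tt}\le\frac Hm+a_1,\qquad \frac H{m+1}\le\kappa_{\rm st}\le\frac H{m+1}+a_1 .$$
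- The upper bounds can be achieved with a clock of period $1/N$, and the sensors need to be told only the next sampling time. With a clock of period at least $N^{-\alpha}$, the constant is at least $H/(m+\alpha)$.

To the best of our knowledge, this is the first strict separation between self-triggered sampling and all time-triggered schedules for this encoder.

The saving comes from actuation. An origin-centered quantizer can zoom in only after the input has brought the state close to the origin. In one step, a time-triggered controller has $m$ real parameters for this purpose, whereas a self-triggered controller has $m+1$. That free nodes act as extra parameters is classical in Gaussian quadrature and moment theory [16].

Two difficulties arise in turning this count into a theorem. First, a lower bound must cover strategies whose times and zooms depend arbitrarily on the data. We extract a large set of initial states on which both are nearly constant. On that set we use a bound on sign patterns from o-minimal geometry and, for the exact constant, Laguerre's rule of signs. Second, the state depends nonlinearly on the sampling times, and errors are amplified by powers of $N$ between samples. We superpose the corrections on a nominal input with large jumps and solve for them exactly in suitably weighted variables.

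Section II describes the system. Lower bounds are proved in Section III, and strategies are constructed in Section IV. Section V contains examples, and Section VI concludes the note.

*Notation:* We write $\|\cdot\|$ for the maximum norm and the induced matrix norm, $a^+:=\max\{a,0\}$, and $\log$ for the natural logarithm. The letter $C$ denotes positive constants that may change from line to line. They depend only on the plant and, in Section IV, on a fixed parameter $\beta$. The same applies to the constants in $O(\cdot)$.

## II. Networked Control System

### A. Plant and hold

Consider
$$\dot x(t)=Ax(t)+Bu(t),\qquad u(t)=u_k\quad(t_k\le t<t_{k+1}),\tag{1}$$
where $x(t)\in\mathbb R^n$, $u(t)\in\mathbb R^m$, $t_0=0$, and $\tau_k:=t_{k+1}-t_k>0$. A bound on the initial state is known, and by linearity we take it to be $\|x(0)\|\le1$. If all $t_k$ are multiples of a clock period $h$, then (1) gives a discrete-time plant as in [1].

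List the eigenvalues $\lambda_1,\dots,\lambda_n$ of $A$, with multiplicity, in decreasing lexicographic order of $(\operatorname{Re}\lambda,\operatorname{Im}\lambda)$. Set
$$a_j:=\operatorname{Re}\lambda_j,\qquad d:=\#\{j:a_j>0\},\qquad H:=a_1+\dots+a_d .$$
Let the row vector $w_j$ be a left eigenvector for $\lambda_j$, chosen real for real eigenvalues and conjugate for conjugate ones. Put $b_j:=w_jB$.

**Assumption 1.** The pair $(A,B)$ is controllable, and $d\ge1$.

**Assumption 2.** The eigenvalues $\lambda_1,\dots,\lambda_d$ are simple, and any $\min\{m,d\}$ of the rows $b_1,\dots,b_d$ are linearly independent.

Assumption 1 is in force throughout. Assumption 2 holds for almost every $(A,B)$. For $m=1$, its second part follows from controllability.

### B. Encoding and decoding scheme

At time $t_k$, the sensors share a *range* $E_k>0$, with $E_0=1$. As in [1], the range must satisfy
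$$\|x(t_k)\|\le E_k .\tag{2}$$
The interval $[-E_k,E_k]$ is split into $N$ equal intervals, each division point being assigned to the interval on its right. The $k$th *message* lists the intervals that contain the coordinates of $x(t_k)$. The sensors need not exchange measurements to produce it. The vector $q_k$ of midpoints satisfies
$$\|q_k-x(t_k)\|\le E_k/N .\tag{3}$$

### C. Sampling strategies

**Definition 1.** A *self-triggered strategy* gives $(u_k,\tau_k,E_{k+1})$ as an arbitrary function of $k$ and the messages $0,\dots,k$. It is *time-triggered* if the sequence $\{t_k\}$ does not depend on the messages. It is *stabilizing* if there are $\Omega\ge1$ and $\omega>0$ such that, for every $\|x(0)\|\le1$, condition (2) holds for all $k$, $t_k\to\infty$, and $\|x(t)\|\le\Omega e^{-\omega t}$ for all $t\ge0$.

A time-triggered strategy may be aperiodic, and its inputs and ranges may depend on the data. As in [10], the *average inter-sampling time* of a strategy is
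$$\inf_{\|x(0)\|\le1}\ \liminf_{k\to\infty}\frac{t_k}{k}.$$
Let $T_{\rm st}(N)$ and $T_{\rm tt}(N)$ be its suprema over the stabilizing strategies of the two kinds, with $\sup\emptyset:=0$. We study
$$\kappa_{\rm st}=\lim_{N\to\infty}\frac{\log N}{T_{\rm st}(N)},\qquad \kappa_{\rm tt}=\lim_{N\to\infty}\frac{\log N}{T_{\rm tt}(N)}.$$
Lower bounds on these quantities refer to the lower limit and upper bounds to the upper limit. An equality therefore includes the existence of the limit. Since a message has $N^n$ possible values, the corresponding data rate is $n\kappa$ nats per unit time.

## III. Limitations on the Sampling Rate

We first remove most of the dependence of times and ranges on the data. We then prove a lower bound for all plants and a sharper one for single-input plants with real eigenvalues.

### A. Initial states with a common sampling pattern

Fix $N\ge3$ and a stabilizing strategy whose average inter-sampling time exceeds $T>0$. Let $V\neq\{0\}$ be an $A$-invariant subspace on which all eigenvalues have positive real part, and let $H_V$ be the trace of $A|_V$. We consider only initial states in $X_0:=\{x\in V:\|x\|\le1\}$. Let $\mu$ be Lebesgue measure on $V$, normalized by $\mu(X_0)=1$.

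A *$k$-class* is a maximal subset $X$ of $X_0$ on which the messages $0,\dots,k-1$ agree. On $X$, the numbers $t_k$ and $E_k$ and the input on $[0,t_k)$ are fixed. Hence $x(t_k)$ ranges over a translate of $e^{At_k}X$. Let $\delta_k$ be the diameter of this set. The usual volume argument [4] gives
$$\mu(X)\,e^{H_Vt_k}\le\delta_k^{\dim V}\le(2\Omega)^n .\tag{4}$$

Set $e_k:=\lceil\log_2E_k\rceil$ if $E_k\le N\delta_k$, and $e_k:=\infty$ otherwise. The *pattern* of an $\ell$-class is the sequence $(\lfloor\tau_k\rfloor,e_k)_{0\le k<\ell}$, evaluated along the classes that contain it.

**Lemma 1.** *For every sufficiently large $\ell$, there is a union $S$ of $\ell$-classes with one common pattern such that $t_\ell\ge T\ell$ on $S$ and*
$$\mu(S)\ge(C\log N)^{-3\ell}.\tag{5}$$

*Proof:* The measure of $\{t_\ell\ge T\ell\}$ tends to $1$. There are at most $N^{n\ell}$ classes of level $\ell$, so those of measure less than $N^{-(n+1)\ell}$ have total measure at most $N^{-\ell}$. For large $\ell$, the classes with $t_\ell\ge T\ell$ and measure at least $N^{-(n+1)\ell}$ therefore have total measure at least $1/2$. We count their patterns.

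For such a class and large $\ell$, (4) yields $t_\ell\le C\ell\log N$ and $\delta_\ell\ge N^{-(n+1)\ell}$. Moreover, $\delta_0=2$ and $\delta_{k+1}\le e^{\|A\|\tau_k}\delta_k$. Thus
$$\sum_{k<\ell}|\log\delta_{k+1}-\log\delta_k|\le2\|A\|t_\ell+\log\frac{\delta_0}{\delta_\ell}\le C\ell\log N .$$
For $K\ge1$, at most $(CK)^\ell$ vectors $z\in\mathbb Z^\ell$ satisfy $\sum_k|z_k|\le K\ell$. So each of the sequences $(\lfloor\tau_k\rfloor)_{k<\ell}$ and $(\lfloor\log_2\delta_k\rfloor)_{k<\ell}$ has at most $(C\log N)^\ell$ possible values.

If $e_k<\infty$, then $\delta_k/2\le E_k\le N\delta_k$ by (2). Hence $e_k$ has at most $C\log N$ values once $\lfloor\log_2\delta_k\rfloor$ is given. There are therefore at most $(C\log N)^{3\ell}$ patterns, and one of largest measure gives $S$. ∎

### B. Lower bound by counting parameters

We use the following known fact. It is [17, Theorem 1.1] applied to the real field with restricted analytic functions, which is o-minimal [18]. The coefficients of $f$ are the object variables, and $z$ is the parameter.

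**Lemma 2.** *Let $\mathcal F$ be a finite-dimensional space of real functions of $z=(y,s)\in\mathbb R^{D_1}\times[0,1]^{D_2}$, spanned by products of polynomials in $y$ and entire functions of $s$. There is a constant $C_{\mathcal F}$ such that, for any $f_1,\dots,f_K\in\mathcal F$, the set $\{i:f_i(z)\ge0\}$ takes at most $C_{\mathcal F}K^{D_1+D_2}$ values as $z$ varies.*

**Theorem 1.** *Under Assumption 1,*
$$\kappa_{\rm tt}\ge\max\Big\{a_1,\frac Hm\Big\},\qquad\kappa_{\rm st}\ge\max\Big\{a_1,\frac H{m+1}\Big\}.$$
*If the sampling times are restricted to multiples of $h(N)\ge N^{-\alpha}$, where $\alpha\ge0$, then $\kappa_{\rm st}\ge H/(m+\alpha)$ for the restricted class of strategies.*

*Proof:* Let $V$ be the unstable subspace, so that $H_V=H$. Fix $L\in\mathbb N$, let $\ell$ be a large multiple of $L$, and take $S$ from Lemma 1. Given a $k$-class $X$ with $k+L\le\ell$, we bound the number of $(k+L)$-classes in $X$ that meet $S$.

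The integer parts of $\tau_k,\dots,\tau_{k+L-1}$ are fixed on $S$. Let $z$ consist of $x(t_k)$, the inputs $u_k,\dots,u_{k+L-1}$, and the $L$ fractional parts. Then $z$ has $n+(m+1)L$ components. Each coordinate of $x(t_{k+p})$, $0\le p<L$, is a polynomial of degree at most $L+1$ in $x(t_k)$, the inputs, and the entries of $e^{As}$ and $\int_0^se^{At}dt$ at the fractional parts $s$. The integer parts affect only the coefficients. These coordinates and the constant functions thus lie in a space $\mathcal F$ as in Lemma 2 that depends only on $(A,B,L)$.

For each $p$ with $e_{k+p}<\infty$, compare every coordinate of $x(t_{k+p})$ with the thresholds
$$2^{e_{k+p}}(-1+2i/N),\qquad0<i<N .$$
These thresholds are the same throughout $S$. By Lemma 2, the comparisons have at most $C_LN^{n+(m+1)L}$ joint outcomes, where $C_L$ denotes constants that depend also on $L$.

Fix an outcome and a $(k+p)$-class. If $e_{k+p}<\infty$, then each coordinate of $x(t_{k+p})$ is confined to an interval of length less than $4E_{k+p}/N$. If $e_{k+p}=\infty$, the same is true because $\delta_{k+p}<E_{k+p}/N$. In both cases, the next message has at most $3^n$ values. Hence one outcome accounts for at most $3^{nL}$ classes of level $k+L$.

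The required number is therefore at most $C_LN^{n+rL}$ with $r=m+1$. For a time-triggered strategy, the fractional parts are fixed, and we obtain $r=m$. With a clock, each fractional part has at most $N^\alpha+1$ values. Treating each choice separately gives $r=m+\alpha$.

It follows that $S$ contains at most $(C_LN^{n+rL})^{\ell/L}$ classes of level $\ell$. By (4), it contains at least $\mu(S)e^{H_VT\ell}(2\Omega)^{-n}$ of them. Letting $\ell\to\infty$ and using (5), we find
$$HT\le\Big(r+\frac nL\Big)\log N+\frac{\log C_L}{L}+3\log(C\log N).$$
Take the supremum over strategies, let $N\to\infty$, and then let $L\to\infty$. This proves the bounds $H/r$.

For the bound $a_1$, let $V$ be a real invariant line or plane belonging to $\lambda_1$, so that $H_V=a_1\dim V$. A translate of $V$ meets at most $CN^{\dim V}$ quantization cells. Hence there are at most $(CN^{\dim V})^\ell$ classes of level $\ell$, and the same comparison applies. ∎

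### C. Sharp lower bound for single-input plants

In this subsection, $m=1$, all eigenvalues are real, and the positive ones are simple. Let $v$ be an eigenvector for $a_1$ with $\|v\|=1$.

The next lemma states that an error along $v$ cannot be removed in a few steps without exciting slower modes, even if the sampling times are adjusted. Its proof is in the Appendix.

**Lemma 3.** *Let $p\ge0$ satisfy $2p\le d$ and $2p<n$. Let $x$ and $x'$ be solutions of (1) with arbitrary held inputs and with inter-sampling times satisfying $|\tau_q-\tau_q'|\le1$ for $0\le q<p$. If*
$$x(0)-x'(0)=\zeta v,\qquad\|x(t_p)\|\le E,\qquad\|x'(t_p')\|\le E,$$
*then*
$$|\zeta|\le CE\exp\Big(-\sum_{q=1}^pa_{2q}\tau_{q-1}\Big).$$

**Theorem 2.** *Suppose that Assumption 1 holds, that $m=1$, and that all eigenvalues of $A$ are real, the positive ones being simple. Then, for all $N\ge3$,*
$$\Big(a_1+\sum_{i\ge1,\ 2i<n}a_{2i}^+\Big)\,T_{\rm st}(N)\le\log N+C\log\log N+C .$$

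The proof follows one sequence of messages and measures how much each message reveals about the position along $v$. Lemma 3 shows that several consecutive messages must share a single budget of $\log N$, apart from a correction proportional to the elapsed time.

*Proof:* Take $V=\mathbb Rv$ and $S$ from Lemma 1. Define classes $X_0\supset X_1\supset\dots\supset X_\ell$ by choosing as $X_{k+1}$ a $(k+1)$-class in $X_k$ that maximizes $\mu(S\cap X_{k+1})$. Below, $t_k$, $\tau_k$, and $E_k$ refer to this sequence. For $k<\ell$, put
$$\varrho_k:=\operatorname{diam}(S\cap X_k),\qquad\eta_k:=\frac{2E_k}{N}e^{-a_1t_k},\qquad G_k:=\Big(\log\frac{\varrho_k}{\eta_k}\Big)^+,$$
and define $\varrho_\ell$ in the same way.

We have $\varrho_{k+1}\le\min\{\varrho_k,\eta_k\}$ and $\varrho_ke^{a_1t_k}\le\delta_k\le2E_k$. Consequently,
$$G_k\le\log\frac{\varrho_k}{\varrho_{k+1}},\qquad G_k\le\log N,\qquad G_k=0\ \text{ if }e_k=\infty .\tag{6}$$

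For initial states in $S\cap X_k$, the point $x(t_k)$ lies on a segment of length $\varrho_ke^{a_1t_k}$. Along this segment, each of the $n$ indices in the message is monotone and changes at most $\varrho_k/\eta_k+1$ times. So at most $3ne^{G_k}$ subclasses of $X_k$ meet $S$, and
$$\mu(X_\ell)\ge\mu(S)(3n)^{-\ell}\exp\Big(-\sum_{k<\ell}G_k\Big).$$
Together with (4) and (5), this gives
$$a_1t_\ell\le\sum_{k<\ell}G_k+3\ell\log(C\log N)+n\log(2\Omega).\tag{7}$$

Let $I$ be the largest integer with $2I\le d$ and $2I<n$. We claim that, for $k+I<\ell$,
$$\sum_{q=0}^IG_{k+q}\le\log(CN)+\sum_{q=1}^I(a_1-a_{2q})\tau_{k+q-1}.\tag{8}$$
We may assume that the left side is positive. Let $p\le I$ be the last index with $G_{k+p}>0$. By (6), $e_{k+p}$ is finite, and the left side of (8) is at most
$$\log\frac{\varrho_k}{\varrho_{k+p}}+\log\frac{\varrho_{k+p}}{\eta_{k+p}}=\log\frac{\varrho_k}{\eta_{k+p}}.$$

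Take any two initial states in $S\cap X_k$. Their states at time $t_k$ differ by a multiple of $v$. Since they have the same pattern as $X_\ell$, their inter-sampling times are within $1$ of each other and of those of $X_\ell$. For the same reason, their ranges at sample $k+p$ are at most $2E_{k+p}$. Lemma 3, applied from time $t_k$, yields
$$\varrho_ke^{a_1t_k}\le CE_{k+p}\exp\Big(-\sum_{q=1}^pa_{2q}\tau_{k+q-1}\Big).$$
Hence
$$\log\frac{\varrho_k}{\eta_{k+p}}\le\log(CN)+\sum_{q=1}^p(a_1-a_{2q})\tau_{k+q-1}.$$
Since $a_1\ge a_{2q}$, the claim follows.

Sum (8) over $k$. Every $G_k$ is counted $I+1$ times, except for at most $2I$ of them, each of which is at most $\log N$. Therefore,
$$(I+1)\sum_{k<\ell}G_k\le\ell\log(CN)+t_\ell\sum_{q=1}^I(a_1-a_{2q})+C\log N .$$
Combining this with $I+1$ times (7), we obtain
$$\Big(a_1+\sum_{q=1}^Ia_{2q}\Big)t_\ell\le\ell(\log N+C\log\log N+C)+C\log(2\Omega N).$$
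As $X_\ell\subset S$, we have $t_\ell\ge T\ell$. Divide by $\ell$, let $\ell\to\infty$, and take the supremum over strategies. ∎

## IV. Quantized Self-triggered Stabilization

In this section, Assumptions 1 and 2 hold, $m$ is arbitrary, and the eigenvalues may be complex. The controller keeps a plan for all future inputs and sampling times, and it corrects $d$ parameters of the plan after each message. We treat the self-triggered and time-triggered cases together.

### A. Parameters used for the correction

Call the current step stage $0$, the next step stage $1$, and so on. Each stage has $m$ input parameters. In the self-triggered case, each stage $i\ge1$ also has a time parameter, namely its starting time, which we list before its input parameters.

List the parameters stage by stage and keep the first $d$. Let $\sigma(p)$ be the stage of the $p$th parameter. For $0\le i\le\sigma(d)$, let $\theta_i:=a_p$, where $p$ is the first index with $\sigma(p)=i$. Thus $\theta_0=a_1$, and for $i\ge1$,
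$$\theta_i=a_{i(m+1)}\ \ \text{(self-triggered)},\qquad\theta_i=a_{im+1}\ \ \text{(time-triggered)}.$$

For $T\ge1$, define the weights
$$W_i:=e^{(\theta_1+\dots+\theta_i)T},\qquad R_j:=\max_{0\le i\le\sigma(d)}W_ie^{-a_jiT}\quad(1\le j\le d),$$
where $W_0=1$. Then $R_j\ge1$, and $R_j$ depends on $j$ only through $a_j$. The maximum is attained at $i=\sigma(j)$, because $\theta_i\ge a_j$ for $i\le\sigma(j)$ and $\theta_i\le a_j$ otherwise.

Given $c,g_1,\dots,g_m\in\mathbb R^m$, define the $d\times d$ matrix $J(T)$ as follows, with $i=\sigma(p)$:
$$J_{jp}(T):=\frac{W_i\,e^{-\lambda_jiT}}{R_j}\times\begin{cases}b_jc,&p\text{ a time parameter},\\[2pt]\lambda_j^{-1}(1-e^{-\lambda_jT})\,b_jg_r,&p\text{ the }r\text{th input parameter of its stage}.\end{cases}\tag{9}$$
The first factor has modulus at most $1$. The following lemma is proved in the Appendix.

**Lemma 4.** *There are $c,g_1,\dots,g_m\in\mathbb R^m$ and a set $\mathcal T\subset[1,\infty)$ that meets every subinterval of $[1,\infty)$ of length $C$, such that $\|J(T)^{-1}\|\le C$ for all $T\in\mathcal T$.*

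### B. Slow and fast phases

The strategy alternates between two phases. In the slow phase, samples are rare and the state may grow at a rate $\beta$. The fast phase undoes this growth.

Fix $\beta\in(0,a_d)$, and set
$$\kappa_\beta:=\sum_{i=0}^{\sigma(d)}(\theta_i-\beta)>0 .$$
Set $\nu:=n/(m+1)$ if we are in the self-triggered case, $d=n$, and $m+1$ divides $n$. Otherwise, set $\nu:=n$.

**Lemma 5.** *There is $C_*\ge1$, depending only on $(A,B,\beta)$, with the following property. Let $N\ge2^nC_*$, $0<h\le1/N$, and $L\in\mathbb N$. Suppose that (2) holds with range $E$ at a sampling time in $h\mathbb Z$.*

*(a) If $T\in\mathcal T$, $T\ge C_*$, and $N\ge C_*e^{\kappa_\beta T}$, then there is a strategy of $n+L$ steps, lasting at least $LT-1$, after which $\|x\|\le C_*e^{\beta TL}E$.*

*(b) There is a strategy of at most $n+\nu L$ steps after which $\|x\|\le C_*(C_*/N)^LE$.*

*In both phases, (2) holds and all sampling times lie in $h\mathbb Z$. The number of steps and the ratios $E_k/E$ do not depend on the messages, and $\tau_k$ and $u_k/E$ have bounds that do not depend on them. In the time-triggered case, the sampling times do not depend on the messages.*

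*Proof:* By scaling, let $E=1$.

*1) Steering in $n$ steps.* The pair $(e^{A\tau},\int_0^\tau e^{At}dt\,B)$ is controllable for all small $\tau>0$ [21]. Fix a nondegenerate compact interval of such $\tau$. If $C_*$ is large, it contains a multiple of $h$.

Given $\bar x$ with $\|\bar x\|\le C$, use $n$ steps of this length with bounded inputs that would steer the current quantized state to $\bar x$. Ignore the intermediate messages. The state stays bounded by a constant $C$, which we use as the range. By (3), it ends within $C/N$ of $\bar x$. Repeating this $L$ times with $\bar x=0$ proves (b) for $\nu=n$.

It remains to treat two cases, for which we choose $T$ and a ratio $\rho$ as follows.

- In (a), let $\rho:=e^{\beta T}$.
- In (b) with $d=n=\nu(m+1)$, fix one $T\in\mathcal T$ and let $\rho:=(C_*/N)^{1/\nu}$.

If $C_*$ is large, then in both cases
$$\rho\notin(1/2,2),\qquad\rho e^{-a_dT}\le1/2 .\tag{10}$$

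*2) Plans.* Let $\varepsilon\in(0,1/4]$ be a constant to be chosen. A *plan* $P$ is a sequence $(t_k,u_k)_{k\ge0}$ with $t_0=0$ and
$$|t_k-kT|\le\varepsilon,\qquad\|u_k-\rho^kc\|\le\varepsilon\rho^k .\tag{11}$$
The *nominal plan* is $(kT,\rho^kc)_{k\ge0}$. Writing $u$ for the held input of $P$, define for $j\le d$
$$F_{j,k}(P):=\int_{t_k}^\infty e^{-\lambda_j(t-t_k)}b_ju(t)\,dt,\qquad\Delta_{j,k}:=w_jx(t_k)+F_{j,k}(P).$$
By (10) and (11), $|F_{j,k}(P)|\le C\rho^k$. While a fixed plan is followed, the variation-of-constants formula gives
$$\Delta_{j,k+1}=e^{\lambda_j\tau_k}\Delta_{j,k}.\tag{12}$$

Start with the nominal plan $P$. Apply part 1) to the real vector $\bar x$ in the unstable subspace with $w_j\bar x=-F_{j,0}(P)$ for $j\le d$. Then reset the time and the sample index to zero. We have $\|x(0)\|\le C$ and $|\Delta_{j,0}|\le C/N$.

*3) Ranges.* Suppose that the input applied up to $t_k$ belongs to the current plan and that $|\Delta_{j,k}|\le\rho^k$ for $j\le d$. Then $|w_jx(t_k)|\le C\rho^k$.

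Let $\Pi$ be the spectral projection for $\lambda_{d+1},\dots,\lambda_n$. In case (b), $\Pi=0$. In case (a), $\|e^{At}\Pi\|\le Ce^{\beta t/2}$, and hence
$$\|\Pi x(t_k)\|\le C\rho^{k/2}+C\sum_{i<k}\rho^i\rho^{(k-i)/2}\le C\rho^k .$$
Thus $\|x(t_k)\|\le C_1\rho^k$ for a constant $C_1$, and we set $E_k:=C_1\rho^k$.

Put $\Gamma:=1+e^{a_1T}/\rho$. Let $\Lambda\ge1$ be the maximum, over the $d$ kept parameters, of $W_i/\rho^i$ for an input parameter of stage $i$ and $W_i/\max\{\rho^{i-1},\rho^i\}$ for a time parameter of stage $i$. We shall find constants $C_2$ and $C_3\ge C_2$ such that, if
$$N\ge C_3\Gamma\Lambda,\tag{13}$$
then the controller can ensure, just before each message $k$, that
$$|\Delta_{j,k}|\le C_2\Gamma\rho^k/N\qquad(j\le d).\tag{14}$$
By (13), this implies $|\Delta_{j,k}|\le\rho^k$ and hence (2). For large $C_2$, (14) holds at $k=0$. Assume that it holds at $k$.

*4) Correction of the plan.* For $\xi\in\mathbb R^d$, define $P_\xi$ from the current plan $P$ by the following change for each $p\le d$, where $i=\sigma(p)$.

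- If $p$ is the $r$th input parameter of its stage, add $\rho^kW_i\xi_pg_r$ to $u_{k+i}$.
- If $p$ is a time parameter, add $W_i\xi_p/(\rho^{i-1}-\rho^i)$ to $t_{k+i}$.

Neither $t_k$ nor the past input is changed. We seek $\xi$ such that
$$w_jq_k+F_{j,k}(P_\xi)=0\qquad(j\le d).\tag{15}$$
This is the equation $\Phi(\xi)=y$, where
$$\Phi_j(\xi):=\frac{F_{j,k}(P_\xi)-F_{j,k}(P)}{\rho^kR_j},\qquad y_j:=-\frac{w_jq_k+F_{j,k}(P)}{\rho^kR_j}.$$
By (3), (14), and $R_j\ge1$, we have $\|y\|\le C(C_1+C_2)\Gamma/N$.

Both $\Phi(\xi)$ and $y$ belong to the real $d$-dimensional space $Y$ of vectors in $\mathbb C^d$ whose entries at conjugate eigenvalues are conjugate. The matrix $J=J(T)$ is an isomorphism from $\mathbb R^d$ onto $Y$.

The derivatives of $F_{j,k}$ are
$$\frac{\partial F_{j,k}}{\partial u_{k+i}}=\frac{e^{-\lambda_j(t_{k+i}-t_k)}-e^{-\lambda_j(t_{k+i+1}-t_k)}}{\lambda_j}\,b_j,$$
$$\frac{\partial F_{j,k}}{\partial t_{k+i}}=e^{-\lambda_j(t_{k+i}-t_k)}\,b_j(u_{k+i-1}-u_{k+i})\qquad(i\ge1).$$
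Under (10) and (11),
$$e^{-\lambda_j(t_{k+i}-t_k)}=e^{-\lambda_jiT}(1+O(\varepsilon)),\qquad u_{k+i-1}-u_{k+i}=\rho^k(\rho^{i-1}-\rho^i)(c+O(\varepsilon)).$$
The first factor in (9) has modulus at most $1$, so $\|\Phi'(\xi)-J\|\le C\varepsilon$ whenever $P_\xi$ satisfies (11). By Lemma 4, we can fix $\varepsilon$, independently of $T$, $\rho$, and $N$, so that $\|J^{-1}(\Phi'(\xi)-J)\|\le1/2$ for all such $\xi$.

Consider the ball $\|\xi\|\le2\|J^{-1}\|\|y\|$. On it, each change in a time $t_{k+i}$, or in a normalized input $\rho^{-(k+i)}u_{k+i}$, is at most $C\Lambda\|\xi\|$. By (13), this is at most $\varepsilon/(n+1)$ if $C_3$ is large in terms of $C_1$, $C_2$, and $\varepsilon$. We may also assume $h\le\varepsilon/(n+1)$.

During the whole phase, each entry of the plan is changed at most $n+1$ times, including the rounding in part 5). Hence $P_\xi$ satisfies (11) throughout the ball. The map $\xi\mapsto\xi-J^{-1}(\Phi(\xi)-y)$ is then a contraction of the ball into itself. Its fixed point solves (15).

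*5) Passing to the next sample.* Adopt $P_\xi$. By (3) and (15), we now have $|\Delta_{j,k}|\le CC_1\rho^k/N$. Round $t_{k+1}$ to $h\mathbb Z$, and apply $u_k$ until that time.

The rounding changes the planned input by at most $C(\rho^k+\rho^{k+1})$ on an interval of length at most $h$ adjacent to $t_{k+1}$. Therefore, (12) gives
$$|\Delta_{j,k+1}|\le CC_1e^{a_1T}\frac{\rho^k}N+Ch(\rho^k+\rho^{k+1})\le C(C_1+1)\frac{\Gamma\rho^{k+1}}N .$$
The last constant does not involve $C_2$ or $C_3$. Choosing first $C_2$ and then $C_3$ closes the induction. After $L$ steps, $t_L\ge LT-1$ and $\|x(t_L)\|\le C_1\rho^L$.

*6) Verification of (13).* In case (a), all $\theta_i$ exceed $\beta$. Hence $\Lambda=W_{\sigma(d)}\rho^{-\sigma(d)}$ and $\Gamma\Lambda\le2e^{\kappa_\beta T}$.

In case (b), $T$ is fixed. The kept input parameters have stages at most $\nu-1$, and the kept time parameters have stages at most $\nu$. Hence $\Lambda\le C\rho^{1-\nu}$ and $\Gamma\Lambda\le C\rho^{-\nu}=CN/C_*$.

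In both cases, (13) holds for large $C_*$. Running the scheme for $L$ steps proves (a), and running it for $\nu L$ steps proves (b). In the time-triggered case there are no time parameters, so $t_k$ is just $kT$ rounded to $h\mathbb Z$. ∎

### C. Achievable and optimal sampling rates

**Theorem 3.** *Under Assumptions 1 and 2,*
$$\kappa_{\rm st}\le a_1+\sum_{i\ge1,\ i(m+1)<n}a^+_{i(m+1)},\qquad\kappa_{\rm tt}\le a_1+\sum_{i\ge1,\ im<n}a^+_{im+1}.\tag{16}$$
*These bounds remain valid if the ranges must be fixed in advance and the sampling times must be multiples of a prescribed $h(N)\le1/N$.*

*Proof:* Fix $\beta$. For large $N$, Lemma 4 provides $T\in\mathcal T$ that satisfies the conditions of Lemma 5(a) and
$$T=\frac{\log N}{\kappa_\beta}-O(1).$$
Form a cycle consisting of a fast phase with parameter $L'$ and a slow phase with parameter $L$, where
$$L':=\Big\lceil\frac{\beta TL+\log(2C_*^2)}{\log(N/C_*)}\Big\rceil .$$
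One cycle reduces the state bound by at least one half. Its duration is bounded, and during the cycle the state is at most a fixed multiple of the initial bound. Repeating the cycle therefore gives a stabilizing strategy.

A cycle lasts at least $LT-1$ and has at most $2n+L+\nu L'$ samples. Let $T_*$ stand for $T_{\rm st}$ or $T_{\rm tt}$. Letting $L\to\infty$, we obtain
$$\frac1{T_*(N)}\le\frac1T+\frac{\nu\beta}{\log(N/C_*)},\qquad\text{so that}\qquad\limsup_{N\to\infty}\frac{\log N}{T_*(N)}\le\kappa_\beta+\nu\beta .$$
As $\beta\downarrow0$, the right side tends to $\sum_i\theta_i$. This proves (16), except in the self-triggered case with $d=n=\nu(m+1)$. In that case,
$$\kappa_\beta+\nu\beta=a_1+\sum_{i=1}^{\nu}a_{i(m+1)}-\beta,$$
and letting $\beta\uparrow a_n$ removes the last term of the sum. ∎

We now obtain the main result.

**Theorem 4.** *Suppose that Assumptions 1 and 2 hold.*

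*(a) For every $m$,*
$$\frac Hm\le\kappa_{\rm tt}\le\frac Hm+a_1,\qquad\frac H{m+1}\le\kappa_{\rm st}\le\frac H{m+1}+a_1 .$$
*If $n\le m+1$, then $\kappa_{\rm st}=a_1$.*

*(b) If $m=1$, then $\kappa_{\rm tt}=H$ and $\kappa_{\rm st}\ge H/2$. Moreover, $\kappa_{\rm st}<\kappa_{\rm tt}$ whenever $d\ge3$ or $d=n=2$.*

*(c) If $m=1$ and all eigenvalues of $A$ are real, then*
$$\boxed{\ \kappa_{\rm st}=a_1+\sum_{i\ge1,\ 2i<n}a_{2i}^+\ }$$
*and $\kappa_{\rm st}<\kappa_{\rm tt}$ if and only if $d\ge3$ or $d=n=2$.*

*Proof:* Since $a_j^+$ is nonincreasing in $j$, the two sums in (16) are at most $H/(m+1)$ and $H/m$, respectively. The first sum is empty if $n\le m+1$. Thus (a) follows from Theorems 1 and 3.

For $m=1$, the second bound in (16) equals $H$. The first bound omits $a_3>0$ if $d\ge3$, and it omits $a_2>0$ if $d=n=2$. This proves (b).

The formula in (c) follows from Theorems 2 and 3. Its value is $H$ if $d=1$ or $d=2<n$. ∎

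**Remark 1.** For $m=1$, Theorem 1 shows that a clock period $h(N)=N^{-o(1)}$ leaves no saving at leading order, whereas Theorem 3 applies with $h(N)=1/N$. The saving therefore requires the clock to be refined along with the quantizer. It does not appear at leading order when the discretization period is fixed, as it is in [1].

### D. Summary of the strategy

Choose $\beta$, $T$, $L$, and $L'$ as in the proof of Theorem 3. This determines all ranges, which are stored at the sensors. After the initial $n$ steering steps of a slow phase, the following operations take place at each sampling time.

1. The sensors quantize their coordinates independently and transmit the indices.
2. The controller solves (15) by the contraction in the proof of Lemma 5.
3. It applies $u_k$ and sends the rounded time $t_{k+1}$ to the sensors.

The fast phase either uses the same operations with a small ratio $\rho$ or repeats the steering steps. With $h=1/N$, an inter-sampling time can be transmitted with $\log N+O(\log\log N)$ nats.

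## V. Examples

Consider the benchmark plant of [7], [10]:
$$A=\begin{bmatrix}0&1\\-2&3\end{bmatrix},\qquad B=\begin{bmatrix}0\\1\end{bmatrix}.$$
Its eigenvalues are $2$ and $1$. Theorem 4 gives $T_{\rm tt}(N)\sim\frac13\log N$ and $T_{\rm st}(N)\sim\frac12\log N$. In the limit, self-triggering lengthens the best average inter-sampling time by $50\%$.

The table lists exact values for several controllable single-input plants.

| Eigenvalues | $\kappa_{\rm tt}$ | $\kappa_{\rm st}$ |
|---|---|---|
| $2,\ 1$ | $3$ | $2$ |
| $2,\ 1,\ -5$ | $3$ | $3$ |
| $10,\ 9,\ 8,\ 7$ | $34$ | $19$ |
| $10,\ 9,\ 8,\ 7,\ -5$ | $34$ | $26$ |
| one complex pair with real part $a>0$ | $2a$ | $a$ |

The second and fourth rows show that a stable mode can reduce or remove the saving. A change of the sampling time also excites the stable mode, and the common range must contain it.

In the last row, the self-triggered data rate $n\kappa_{\rm st}=2a$ equals $H$, the lower bound for unrestricted encoders. With the same quantizer, every time-triggered strategy asymptotically needs twice that rate.

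## VI. Conclusion

We have determined the high-resolution limit of self-triggered stabilization with origin-centered zooming quantizers for controllable single-input plants with real eigenvalues and simple unstable modes. The limit involves the largest eigenvalue and the positive eigenvalues of even index below $n$, whereas the time-triggered limit involves all positive eigenvalues. For generic plants, data-dependent sampling times replace $m$ by $m+1$ in the constant $H/m$, up to an additive error of at most $a_1$.

For several inputs or complex eigenvalues, the exact constant remains open in general, and we do not claim that (16) is sharp there. The strategies use an exact model and a controller with memory. Small values of $N$, disturbances, and saturating quantizers are left for future work.

## Appendix

### Proof of Lemma 3

The case $p=0$ is clear, so let $p\ge1$ and $K:=2p+1$. The eigenvalues $a_1>\dots>a_K$ are distinct. By controllability, we may normalize $w_jB=1$ for $j\le K$. We have $w_1v\ne0$ and $w_jv=0$ for $2\le j\le K$.

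The final states depend continuously on the inter-sampling times, and the constant below does not depend on them. We may therefore assume that $t_1,\dots,t_p,t_1',\dots,t_p'$ are distinct.

Choose $\gamma\in\mathbb R^K\setminus\{0\}$ such that the functions
$$\psi(t):=\sum_{j=1}^K\gamma_je^{-a_jt},\qquad\Psi(t):=\int_0^t\psi(s)\,ds$$
satisfy the $2p$ linear conditions $\Psi(t_q)=\Psi(t_q')=0$, $1\le q\le p$. Since $u$ is constant between sampling times, $\int_0^{t_p}\psi u\,dt=0$. Hence
$$\sum_j\gamma_je^{-a_jt_p}w_jx(t_p)=\sum_j\gamma_jw_jx(0),$$
and likewise for $x'$.

Put $M(t):=\max_j|\gamma_j|e^{-a_jt}$. The function $\log M$ is Lipschitz with constant $\max_j|a_j|$, and $|t_q-t_q'|\le p$. Subtracting the two identities gives
$$|\gamma_1|\,|\zeta|\le CE\,M(t_p).\tag{17}$$

Let $Z$ be the set of $t\in\mathbb R$ at which two of the nonzero terms $|\gamma_j|e^{-a_jt}$ have ratio in $[1/K,K]$. Its measure is at most $C$, because the $a_j$ are distinct. For $t\notin Z$, the largest term, with index $j(t)$, exceeds the sum of the others, and $(\log M)'(t)=-a_{j(t)}$.

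We use Laguerre's rule of signs [19], [20]. It states that, for $a_1>\dots>a_K$, a nonzero sum $\sum_jc_je^{-a_js}$ has no more zeros in $s>0$ than there are sign changes in
$$c_K,\quad c_K+c_{K-1},\quad\dots,\quad c_K+\dots+c_1 .$$
Apply it with $c_j=\gamma_je^{-a_jt}$ and $t\notin Z$. All partial sums that contain $c_{j(t)}$ have the same sign. So $\psi$ has at most $K-j(t)$ zeros in $(t,\infty)$. Rolle's theorem now gives two conclusions for $t\notin Z$.

- If $t<0$, then $\Psi$ has at least $2p+1$ zeros in $(t,\infty)$, and $\psi$ has at least $2p$. Thus $j(t)=1$.
- If $t<\min\{t_q,t_q'\}$ with $1\le q\le p$, then $\Psi$ has at least $2(p-q+1)$ zeros in $(t,\infty)$, and $\psi$ has at least $2(p-q)+1$. Thus $j(t)\le2q$.

Using the first conclusion at a point of $[-C,0)\setminus Z$, we find $\gamma_1\ne0$ and $M(0)\le C|\gamma_1|$. By the second, $(\log M)'\le-a_{2q}$ on $(t_{q-1},t_q)$ outside a set of measure at most $C$. Integration yields
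$$M(t_p)\le C|\gamma_1|\exp\Big(-\sum_{q=1}^pa_{2q}\tau_{q-1}\Big).$$
Substituting this into (17) proves the lemma. ∎

### Proof of Lemma 4

Let $J^0(T)$ be obtained from (9) by replacing $1-e^{-\lambda_jT}$ with $1$. Both matrices are bounded, and $J(T)-J^0(T)\to0$ as $T\to\infty$.

Since $R_j=W_{\sigma(j)}e^{-a_j\sigma(j)T}$, expanding the determinant by the groups of columns that belong to one stage gives
$$\det J^0(T)=\sum_\pi D_\pi\exp\Big(T\sum_ja_j\sigma(j)-T\sum_j\lambda_j\pi(j)\Big).\tag{18}$$
Here $\pi$ runs over the distinct rearrangements of $(\sigma(1),\dots,\sigma(d))$, and $D_\pi$ does not depend on $T$.

Every $\pi\ne\sigma$ has a pair $j<j'$ with $\pi(j)>\pi(j')$. Exchanging these two values decreases $\sum_j\lambda_j\pi(j)$ by $(\lambda_j-\lambda_{j'})(\pi(j)-\pi(j'))$, which is lexicographically positive. So $\sigma$ is the unique lexicographic minimizer of this sum.

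All exponents in (18) thus have nonpositive real part. The exponent for $\pi=\sigma$ is purely imaginary and occurs for no other $\pi$. Consequently,
$$\det J(T)=Q(T)+o(1),$$
where $Q$ is a trigonometric polynomial that has $D_\sigma$ as one of its coefficients.

The number $D_\sigma$ is a product of one minor for each stage $i$. This minor has rows $\{j:\sigma(j)=i\}$. Its columns are $(b_jc)_j$ for the time parameter and $(\lambda_j^{-1}b_jg_r)_j$ for the kept input parameters. We show that each minor is a nonzero polynomial in $(c,g_1,\dots,g_m)$.

If there are at most $m$ rows, the corresponding $b_j$ are independent. The columns can then be prescribed arbitrarily by a complex choice of $c$ and the $g_r$, which proves the assertion.

If there are $m+1$ rows, Assumption 2 gives a relation $\sum_j\chi_jb_j=0$ that is unique up to scaling and has all $\chi_j\ne0$. When $g_1,\dots,g_m$ is a basis, the input columns span the hyperplane $\{y:\sum_j\chi_j\lambda_jy_j=0\}$. If the time column lay in this hyperplane for every $c$, then $\sum_j\chi_j\lambda_jb_j=0$. Uniqueness of the relation would force these $\lambda_j$ to coincide, contrary to Assumption 2.

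Hence $D_\sigma$ is a nonzero polynomial, and we can choose real $c,g_1,\dots,g_m$ with $D_\sigma\ne0$. Then $Q$ is a nonzero almost periodic function. It follows that $|Q|$ is bounded below by a positive constant on a set that meets every interval of some fixed length. Let $\mathcal T$ consist of the sufficiently large elements of this set. On $\mathcal T$, $|\det J(T)|$ is bounded away from zero and $J(T)$ is bounded, so $J(T)^{-1}$ is bounded. ∎
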